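# A Short Proof of the Kernel Estimates for (sub-)Riemannian PDE-G-CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PDE-based group equivariant convolutional neural networks (PDE-G-CNNs) use morphological kernels built from a Riemannian distance on the space of positions and orientations. In practice a closed formula replaces this distance. Bellaard, Bon, Pai, Smets and Duits proved that the resulting kernels have the correct symmetries, and gave a global and a local error bound for the half-angle kernel.

We give a short, elementary proof of their theorem. Measuring the orientation of a curve from halfway between its initial and final values turns the half-angle coordinates into a single integral, from which all three statements follow. The local bound comes out stronger: it holds everywhere, has no remainder term, and its coefficient is smaller by a factor $8\zeta^4$, where $\zeta$ is the spatial anisotropy.

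**Keywords:** PDE-G-CNNs, Morphological kernels, Riemannian geometry, sub-Riemannian geometry, Half-angle coordinates

## 1 Introduction

When an image is shifted or rotated, its segmentation ought to move along with it. Group equivariant networks [2] build this requirement into their architecture. The PDE-G-CNNs of Smets et al. [3] do so by solving evolution equations on the space $\mathbb M_2$ of planar positions and orientations. Their nonlinear steps, erosion and dilation, are morphological convolutions with a kernel that is a multiple of a power of a Riemannian distance $d$ [1, Prop. 1]. Since $d$ is costly to compute, one substitutes an explicit approximation $\rho$, and then needs to know how much is lost.

For the half-angle approximation $\rho_b$, this is answered by the main theorem of Bellaard et al. [1, Thm. 1]. It has three parts: symmetry, a global bound and a local bound. The local bound is the difficult one. Its proof [1, Lem. 5–7, App. A] rewrites the left-invariant derivatives in half-angle coordinates, expands $\|\mathrm d\rho_b\|^2$ in a Taylor series, and integrates along a minimizing geodesic. Controlling $\rho_b$ along that geodesic costs a factor $\zeta^4$.

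More recently, Duits et al. [5, Thm. 2] determined the leading error term of the logarithmic approximation on the similarity group. They write a curve in the Lie algebra as a line plus a perturbation, expand its energy, and minimize over the perturbation. Near the identity this gives finer information than an inequality does. The argument uses the series for the differential of the exponential map and an estimate on the minimizing curve, and it leaves an unspecified remainder of order six.

We also work with the energy, and we use the splitting that appears in [5], applied to the orientation alone. Our estimate holds for every curve. It therefore needs no geodesics, no derivatives of $\rho_b$ and no series expansions.

### 1.1 Contributions

- We prove all of [1, Thm. 1] from one description of curves (Lemma 1), using nothing deeper than the Cauchy–Schwarz inequality.
- The main simplification is Lemma 4, which replaces Lemmas 5–7 and Appendix A of [1] by one direct estimate with a stronger conclusion.
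- Inserting Wirtinger's inequality into the same estimate gives its optimal constant (Proposition 1). This is not needed for the theorem.

The other two parts rest on known ideas. Obtaining the symmetries by reflecting and reversing trajectories goes back to Moiseev and Sachkov [4]. The global bound is the comparison with a flat metric from [1, Lem. 4]. We include complete proofs of both.

### 1.2 Outline

Section 2 fixes notation and Section 3 recalls the approximations. Section 4 states the theorem and proves it in its subsections. Section 5 concludes.

## 2 Preliminaries

**Coordinates.** Points of $\mathbb M_2$ are written $\mathbf p=(z,\theta)$, with $z=x+iy\in\mathbb C$ and $\theta\in\mathbb R/2\pi\mathbb Z$. The reference point is $\mathbf p_0=(0,0)$. Curves are continuous, piecewise $C^1$, and defined on $I=[-\frac12,\frac12]$. Integrals without limits are over $I$, and $\|\cdot\|$ is the norm of $L^2(I)$.

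**Distances.** Fix $w_2\ge w_1>0$ and $w_3>0$, and put $\zeta:=w_2/w_1\ge1$. In the left-invariant frame, a curve $(z(s),\theta(s))$ has spatial velocity $u=u_1+iu_2:=e^{-i\theta}\dot z$. Its speed is
$$v=\sqrt{w_1^2u_1^2+w_2^2u_2^2+w_3^2\dot\theta^2},$$
its length is $L=\int v$, and its energy is $E=\int v^2$.

The Riemannian distance $d(\mathbf p)$ is the infimum of $L$ over curves from $\mathbf p_0$ to $\mathbf p$. Over the same curves,
$$d(\mathbf p)^2=\inf E. \tag{1}$$
Indeed $L^2\le E$, and for $\tau>0$ reparametrizing proportionally to a primitive of $v+\tau$ makes the speed at most $L+\tau$. The sub-Riemannian distance $d_{sr}$ is defined by admitting only curves with $u_2=0$, and (1) holds for it under the same restriction.

**Morphological kernels.** Fix $t>0$ and $\alpha>1$, and let $\frac1\alpha+\frac1\beta=1$. The kernel of a function $\rho:\mathbb M_2\to[0,\infty)$ is
$$\frac t\beta\Big(\frac\rho t\Big)^\beta. \tag{2}$$
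The exact kernel $k^\alpha$ is the kernel of $d$.

**Half-angle and logarithmic coordinates.** With the representative $\theta\in[-\pi,\pi)$, set
$$b_1+ib_2:=e^{-i\theta/2}z,\qquad c_1+ic_2:=\frac{b_1+ib_2}{\operatorname{sinc}(\theta/2)},\qquad b_3:=c_3:=\theta .$$
A curve may turn through any real angle. For $B\in\mathbb C$ and $\Theta\in\mathbb R$ we therefore write
$$[B,\Theta]:=(e^{i\Theta/2}B,\ \Theta \bmod 2\pi)\in\mathbb M_2 .$$
Thus $\mathbf p=[b_1+ib_2,b_3]$. Shifting $\Theta$ by $2\pi$ only changes the sign of $e^{i\Theta/2}$, so the half-angle coordinates of $[B,\Theta]$ satisfy
$$b_1+ib_2=\pm B,\qquad |b_3|=\operatorname{dist}(\Theta,2\pi\mathbb Z)\le|\Theta|. \tag{3}$$

**Fundamental symmetries.** In the labelling of [1, 4], the eight fundamental symmetries are generated by the involutions
$$\varepsilon^1(z,\theta)=(e^{i\theta}\bar z,\theta),\quad \varepsilon^2(z,\theta)=(-e^{i\theta}\bar z,\theta),\quad \varepsilon^6(z,\theta)=(e^{-i\theta}z,-\theta).$$
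Substituting $z=e^{i\Theta/2}B$ gives
$$\varepsilon^1[B,\Theta]=[\bar B,\Theta],\quad \varepsilon^2[B,\Theta]=[-\bar B,\Theta],\quad \varepsilon^6[B,\Theta]=[B,-\Theta]. \tag{4}$$
The fundamental symmetries are therefore the eight sign changes of $(b_1,b_2,b_3)$, or equivalently of $(c_1,c_2,c_3)$.

## 3 Distance Approximations

Put $m:=(w_1b_1)^2+(w_3b_3)^2$ and $l:=\sqrt{m+(w_1b_2)^2}$, and let $\nu>0$. The approximations considered in [1, Sec. 4] are
$$\rho_b:=\sqrt{m+(w_2b_2)^2},\qquad \rho_{b,sr}:=\sqrt[4]{m^2+\nu^4(w_1+w_3)^4b_2^2},$$
$$\rho_{b,com}:=\max\big(l,\min(\rho_{b,sr},\rho_b)\big),$$
and the two older sub-Riemannian formulas
$$\sqrt{m+\sqrt\nu\,w_1w_3|b_2|},\qquad \sqrt[4]{m^2+\nu w_1^2w_3^2b_2^2}.$$
Each also has a logarithmic version, in which $c_i$ replaces $b_i$ everywhere except in $l$. Since $\operatorname{sinc}$ is even, all of these are functions of $|b_1|,|b_2|,|b_3|$.

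Their kernels (2) are the *approximative kernels*. We write $k_b^\alpha$ for the kernel of $\rho_b$.

## 4 Main Theorem and Analysis

**Theorem 1 (Symmetry and accuracy of the approximative kernels).**

- *The exact kernel and every approximative kernel are invariant under the eight fundamental symmetries.*
- *On all of $\mathbb M_2$,*
$$\zeta^{-\beta}k^\alpha\le k_b^\alpha\le\zeta^\beta k^\alpha. \tag{5}$$
*In particular, $k_b^\alpha=k^\alpha$ when $\zeta=1$.*
- *On all of $\mathbb M_2$,*
$$k_b^\alpha\le(1+\delta)^{\beta/2}k^\alpha,\qquad \delta:=\frac{\zeta^2-1}{16w_3^2}\,\rho_b^2. \tag{6}$$

*Proof.* By (2), it suffices to prove the corresponding statements about distances.

- The invariance is Lemma 2.
- Inequality (5) is equivalent to $\zeta^{-1}d\le\rho_b\le\zeta d$, which is Lemma 3.
- Inequality (6) is equivalent to $\rho_b^2\le(1+\delta)d^2$. This is clear where $\rho_b\le d$. Elsewhere $d^4\le\rho_b^2d^2$, and it follows from Lemma 4. ∎

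The first two statements are exactly those of [1, Thm. 1]. The third statement there asserts (6) on compact neighbourhoods of $\mathbf p_0$, with $\delta$ replaced by
$$\varepsilon=\frac{\zeta^2-1}{2w_3^2}\,\zeta^4\rho_b^2+C|\theta|^3$$
for some $C\ge0$. Since $\varepsilon\ge8\zeta^4\delta\ge\delta$, Theorem 1 implies that statement, and one may take $C=0$.

### 4.1 Centred Curves

A *control* is a pair $(u,\psi)$, where $u:I\to\mathbb C$ is piecewise continuous, and $\psi:I\to\mathbb R$ is continuous and piecewise $C^1$ with $\psi(-\frac12)=-\psi(\frac12)$.

**Lemma 1 (Half-angle coordinates as an integral).** *Curves starting at $\mathbf p_0$ correspond bijectively to controls. The curve with control $(u,\psi)$ ends at $[B,\Theta]$, where*
$$B=B_1+iB_2=\int e^{i\psi}u,\qquad \Theta=2\psi(\tfrac12)=\int\dot\psi .$$
*Its energy is $E=S+A$, with spatial and angular parts*
$$S:=w_1^2\|u_1\|^2+w_2^2\|u_2\|^2,\qquad A:=w_3^2\|\dot\psi\|^2 .$$

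*Proof.* Lift the orientation of the curve to a real function $\phi$ with $\phi(-\frac12)=0$. Put $\Theta=\phi(\frac12)$, $\psi=\phi-\Theta/2$ and $u=e^{-i\phi}\dot z$. Conversely, a control determines its curve through $\phi=\psi+\psi(\frac12)$ and $\dot z=e^{i\phi}u$. The final position is $\int e^{i\phi}u=e^{i\Theta/2}B$. The formula for the energy follows from $\dot\phi=\dot\psi$. ∎

### 4.2 Symmetries

**Lemma 2 (Invariance of the distances).** *The distances $d$ and $d_{sr}$, and all approximations of Section 3, are invariant under the fundamental symmetries.*

*Proof.* By (3) and (4), the symmetries preserve $|b_1|,|b_2|,|b_3|$. This settles the approximations.

For the exact distances, replace a control $(u(s),\psi(s))$ by
$$\big(\pm\bar u(-s),\,-\psi(-s)\big)\qquad\text{or}\qquad\big(u(-s),\,\psi(-s)\big).$$
These three involutions preserve the energy and the condition $u_2=0$. They change $(B,\Theta)$ into $(\pm\bar B,\Theta)$ and $(B,-\Theta)$, so by (4) they act on end points as $\varepsilon^1$, $\varepsilon^2$ and $\varepsilon^6$. Now apply (1). ∎

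### 4.3 Global Bounds

**Lemma 3 (Comparison with the flat distance).** *Both $\rho_b$ and $d$ lie between $l$ and $\zeta l$. Hence $\zeta^{-1}d\le\rho_b\le\zeta d$.*

*Proof.* For $\rho_b$ this follows from $w_2=\zeta w_1\ge w_1$.

Every control satisfies $|B|\le\|u\|$ and $|\Theta|\le\|\dot\psi\|$. By (3), $l^2\le E$ at its end point, so $l\le d$. On the other hand, the control $\psi(s)=sb_3$, $u=e^{-i\psi}(b_1+ib_2)$ reaches the point with coordinates $(b_1,b_2,b_3)$. Its energy is at most $w_2^2(b_1^2+b_2^2)+w_3^2b_3^2\le\zeta^2l^2$, so $d\le\zeta l$. ∎

### 4.4 Fourth-Order Error Bound

Let $h:I\to\mathbb R$ be continuous and piecewise $C^1$, with $h(-\frac12)=-h(\frac12)$. Then
$$2|h(s)|=\Big|\int_{-1/2}^s\dot h-\int_s^{1/2}\dot h\,\Big|\le\|\dot h\|,\qquad\text{so}\qquad \|h\|\le\tfrac12\|\dot h\|. \tag{7}$$

In the next proof, only one error term is of first order in $\psi$. It vanishes if the curve turns at a constant rate, and any departure from that rate costs angular energy.

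**Lemma 4 (Error of the half-angle distance).** *On all of $\mathbb M_2$,*
$$\rho_b^2\le d^2+\frac{\zeta^2-1}{16w_3^2}\,d^4. \tag{8}$$

*Proof.* Take any control ending at the given point. Write $(w_1B_1,w_2B_2)=r\,(n_1,n_2)$ with $r\ge0$ and $n_1^2+n_2^2=1$. By (3), $\rho_b^2\le r^2+w_3^2\Theta^2$. By Lemma 1,
$$r=\int \Big[w_1u_1\,(n_1\cos\psi+\zeta n_2\sin\psi)+w_2u_2\,(n_2\cos\psi-\zeta^{-1}n_1\sin\psi)\Big].$$
The squares of the two expressions in parentheses add up to
$$\cos^2\psi+(\zeta^{-2}n_1^2+\zeta^2n_2^2)\sin^2\psi+(\zeta-\zeta^{-1})n_1n_2\sin2\psi .$$
Since $\zeta^{-2}\le1$ and $\sin^2\psi\le\psi^2$, the Cauchy–Schwarz inequality gives
$$r^2\le S\Big(1+(\zeta^2-1)n_2^2\|\psi\|^2+(\zeta-\zeta^{-1})n_1n_2\int\sin2\psi\Big). \tag{9}$$

Let $\eta(s):=\psi(s)-s\Theta$, which vanishes at both ends of $I$. Because $\int\dot\eta=0$ and $\sin(2s\Theta)$ is odd in $s$,
$$w_3^2\Theta^2=A-w_3^2\|\dot\eta\|^2,\qquad \Big|\int\sin2\psi\Big|=\Big|\int\big(\sin2\psi-\sin 2s\Theta\big)\Big|\le2\|\eta\|. \tag{10}$$

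Put $\kappa:=\frac12\sqrt{\zeta^2-1}$, and note that $0\le\zeta-\zeta^{-1}\le\sqrt{\zeta^2-1}$. Combining (9) and (10), and applying (7) to $\psi$ and to $\eta$, we obtain
$$\begin{aligned}
\rho_b^2&\le E+\frac{\kappa^2}{w_3^2}\,n_2^2SA+\Big(2\kappa|n_1n_2|S\,\|\dot\eta\|-w_3^2\|\dot\eta\|^2\Big)\\
&\le E+\frac{\kappa^2}{w_3^2}\,(n_2^2S)\,(A+n_1^2S)\\
&\le E+\frac{\kappa^2}{4w_3^2}\,E^2 .
\end{aligned}$$
The second line completes the square in $\|\dot\eta\|$. The third holds because the factors $n_2^2S$ and $A+n_1^2S$ have sum $E$. Letting $E$ decrease to $d^2$, by (1), proves (8). ∎

The proof of Theorem 1 is now complete. The same computation also gives the best constant in (8).

**Proposition 1 (Optimal constant).** *In (8), and hence in (6), the constant $\frac1{16}$ can be replaced by $\frac1{4\pi^2}$. No smaller constant makes (8) true for all metric parameters.*

*Proof.* Wirtinger's inequality [6, Sec. 7.7] states that a continuous, piecewise $C^1$, $T$-periodic function of mean zero satisfies $\int_0^Th^2\le(T/2\pi)^2\int_0^T\dot h^2$. A function as in (7) extends, by $h(s+1)=-h(s)$, to such a function with $T=2$. Thus (7) improves to $\|h\|\le\frac1\pi\|\dot h\|$, and the proof of Lemma 4 goes through with $\kappa=\frac1\pi\sqrt{\zeta^2-1}$.

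Conversely, suppose that (8) always holds with a constant $K\ge0$ in place of $\frac1{16}$. Take $(w_1,w_2,w_3)=(1,\zeta,1)$. For $a>0$, consider the following control, modelled on the half circle of Dido's problem:
$$\psi(s)=a\sin\pi s,\qquad u(s)=\pi a\sin\pi s .$$
It has $E=\pi^2a^2$ and $B_2=\int u\sin\psi=\frac\pi2a^2+O(a^4)$, both independent of $\zeta$. At its end point,
$$\zeta^2B_2^2\le\rho_b^2\le E+K\zeta^2E^2 .$$
Letting $\zeta\to\infty$ gives $K\ge B_2^2/E^2$. Letting $a\to0$ then gives $K\ge\frac1{4\pi^2}$. ∎

## 5 Conclusion

All three parts of the theorem of Bellaard et al. follow from the formula $B=\int e^{i\psi}u$. Substitutions in this integral give the symmetries, and bounding its modulus leads to the global bound. Cauchy–Schwarz and a completed square give the local bound. That bound holds on the whole of $\mathbb M_2$ without a remainder, and its coefficient grows like $\zeta^2$ instead of $\zeta^6$.
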